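# No Rule Escapes the Multiplicative Helenka Paradox

Claude

*Autonomous unpublished manuscript*

In the Helenka Paradox, a participatory budgeting rule leaves almost all voters with nothing, although a feasible outcome would serve them. The Method of Equal Shares with Bounded Overspending was designed in part to prevent this. We study a multiplicative form of the paradox for approval ballots with cost utilities: another feasible outcome gives a $1-\varepsilon$ fraction of the voters more than $\lambda$ times their utility. For every $\varepsilon>0$ and every $\lambda$, we construct an election in which this happens to *every* feasible outcome, even with arbitrarily small projects. For $\varepsilon\le 1/10$, we show that the worst-case unavoidable factor is $\min\{n,D,\log m\}^{\Theta(\varepsilon)}$ up to absolute constants. Here $n$ is the number of voters, $m$ is the number of projects, and $D$ is the ratio of the highest to the lowest cost. For $\varepsilon=1/10$, we also give a rule that runs in expected polynomial time, guarantees a factor of $O(\log m)$, and satisfies extended justified representation up to the highest project cost.

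## 1 Introduction

In participatory budgeting (PB), a community votes on projects and funds a subset that fits its budget. Proportional rules, most notably the Method of Equal Shares [Peters and Skowron, 2020; Peters et al., 2021], let each like-minded group direct its share of the money. This requirement is usually formalized as extended justified representation (EJR) [Aziz et al., 2017].

Papasotiropoulos et al. [2024] found a real election in which EJR has a striking price. In Helenka, a district of Zabrze, it forces the selection of a cheap project, which excludes the only project approved by 97% of the voters. They call this the *Helenka Paradox*. They discuss a runoff and a cap on project costs as remedies, and then introduce the Method of Equal Shares with Bounded Overspending (BOS). This rule relaxes EJR and selects the popular project in Helenka.

We ask how far such remedies can go. A general solution should do more than give the 97% a token amount. We therefore call an outcome *$(\varepsilon,\lambda)$-safe* if no feasible outcome gives a $1-\varepsilon$ fraction of the voters more than $\lambda$ times their utility. For small $\varepsilon$ and large $\lambda$ this is a very weak demand. For approval ballots with cost utilities, we obtain the following results.

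**Impossibility.** For all $\varepsilon$ and $\lambda$, some election has no $(\varepsilon,\lambda)$-safe outcome (Theorem 2). The result assumes nothing about proportionality or computation, and it survives capping project costs at any fixed fraction of the budget.

**Size of the Paradox.** Let $\varepsilon\le1/10$. Among elections with $\min\{n,D,\log_2(m+1)\}\le N$, the best factor that can be guaranteed is $N^{\Theta(\varepsilon)}$, up to absolute constants (Theorem 9). In particular, at $\varepsilon=1/10$, ruling out the factor $\lambda$ takes $2^{\Omega(\lambda)}$ projects. We prove this by running Equal Shares with doubled endowments and randomly thinning its outcome.

**Proportionality.** An outcome that is $(1/10,O(\log m))$-safe and satisfies EJR up to $c^*$, the highest project cost, can be found in expected polynomial time. If no project costs more than three quarters of the budget, the loss in EJR can be lowered to $\gamma c^*$ with a factor of $O(1/\gamma+\log m)$ (Theorem 10). The term $1/\gamma$ is necessary (Proposition 11).

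The closest earlier results concern the core, where a coalition may deviate using only its own share of the budget. Maly [2023] showed that the core can be empty under cost utilities. Approximations of the core do exist [Peters et al., 2021; Munagala et al., 2022], and Skowron [2026] proved that the core up to one project is always nonempty. These guarantees have an additive slack of one project, so they bound no ratio for voters whose utility is small. Work on the welfare and coverage of proportional rules [Fairstein et al., 2022; Baychkov et al., 2025] compares outcomes by a single number, so some outcome is always optimal. We compare outcomes voter by voter, and the difficulty is that this comparison can cycle.

## 2 Preliminaries

An *election* $E=(C,V,b)$ consists of $m$ projects, $n$ voters, and a budget $b$. Each project $c$ has $\mathrm{cost}(c)\in(0,b]$. An outcome $W\subseteq C$ is *feasible* if its total cost, $\mathrm{cost}(W)$, is at most $b$. We write $c^*$ for the highest cost, and $D$ for $c^*$ divided by the lowest cost.

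Voter $i$ approves a set $A_i\subseteq C$, and $V_c$ is the set of voters who approve $c$. Unless stated otherwise, voters have *cost utilities*, $u_i(W)=\mathrm{cost}(W\cap A_i)$. Throughout, we rescale money so that $b=n$.

**Definition 1 (Safety).** Let $0<\varepsilon<1/2$ and $\lambda\ge1$. A feasible outcome $W'$ *$(\varepsilon,\lambda)$-overturns* $W$ if $u_i(W')>\lambda u_i(W)$ for at least $(1-\varepsilon)n$ voters. A feasible outcome is *$(\varepsilon,\lambda)$-safe* if no outcome $(\varepsilon,\lambda)$-overturns it. ⌟

Safety is preserved by decreasing $\varepsilon$, by increasing $\lambda$, and by passing to a feasible superset. We measure proportionality as Papasotiropoulos et al. [2024] do.

**Definition 2 (EJR up to $t$).** A nonempty group $S\subseteq V$ *deserves* $T\subseteq C$ if $\mathrm{cost}(T)\le|S|$ and $T\subseteq A_i$ for all $i\in S$. An outcome $W$ satisfies *EJR up to $t$* if, whenever $S$ deserves $T$, some $i\in S$ has $u_i(W)\ge\mathrm{cost}(T)-t-\mathrm{cost}(a)$ for all $a\in T\setminus W$. ⌟

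It suffices to check a cheapest project $a\in T\setminus W$.

### 2.1 Method of Equal Shares

**Equal Shares with endowment $B$.** Each voter starts with an account $b_i=B$. An unselected project $c$ is *$\rho$-affordable* if $\mathrm{cost}(c)=\sum_{i\in V_c}\min(b_i,\rho\,\mathrm{cost}(c))$. Each round buys a project with the least such $\rho$ and charges every supporter her term of the sum. The rule ends when nothing is affordable.

The standard rule has $B=1$. Let $Z$ be the outcome for endowment $B\ge0$, so $\mathrm{cost}(Z)\le Bn$. For $t>0$, let $Z^t$ consist of the projects bought before any round with $\rho>1/t$, and put $Z^0=Z$. For $t=0$, the next lemma is the EJR+ guarantee of Brill and Peters [2023]. We repeat their argument to cover prefixes.

**Lemma 1.** *Let $a\notin Z^t$, and let $S\subseteq V_a$ be nonempty with $|S|\ge t$. Then some $i\in S$ has $u_i(Z^t)>B|S|-\mathrm{cost}(a)$.*

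*Proof.* Suppose not. Consider a moment at which all purchases so far had $\rho\le1/|S|$, as is the case at the start. These purchases belong to $Z^t$, so $a$ is unselected. Each $i\in S$ has paid at most $u_i(Z^t)/|S|\le B-\mathrm{cost}(a)/|S|$. Hence $a$ is affordable with $\rho\le1/|S|$, and the rule makes another purchase with $\rho\le1/|S|$. By induction it never stops, a contradiction. ∎

## 3 Limitations of Bounded Overspending

In Helenka, 403 voters approve only a project that costs the whole budget. The other 11 approve only a project that fits within their share. Equal Shares funds the latter, so its outcome is $(0.03,\lambda)$-overturned for every $\lambda$.

BOS can select a project whose supporters cover only a fraction $\alpha$ of its cost, and it ranks projects by $\rho/\alpha$. Its first round therefore maximizes $|V_c|\cdot\min(1,|V_c|/\mathrm{cost}(c))$. This settles Helenka, but it creates the opposite problem.

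**Example 1 (Helenka Reversed).** Let $q\ge3$ and $n=2q^2$.

| | cost | supporters |
|---|---|---|
| Project A | $n$ | voters $1,\dots,2q$ |
| Project $\mathrm B_i$, for each $i>2q$ | $1$ | voter $i$ |

Project A scores 2 and every other project scores 1, so BOS spends the whole budget on A. A $1-1/q$ fraction of the voters receive nothing, although all their projects could be funded together. Thus the outcome of BOS is $(1/q,\lambda)$-overturned for every $\lambda$. ⌟

There are good reasons to expect a better rule to exist. The literal paradox is avoided by maximizing the number of voters with positive utility. In the fractional model, from which BOS is derived, the multiplicative paradox disappears too. Indeed, ignoring empty ballots, an allocation $x$ that maximizes the product of utilities satisfies the first-order condition $\sum_i u_i(y)/u_i(x)\le n$ for every feasible $y$ (cf. Fain et al. [2016]). It is therefore $(\varepsilon,1/(1-\varepsilon))$-safe. We will see that for $\varepsilon\le1/10$ a constant factor also suffices when voters count funded projects (Proposition 8).

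For unrestricted utilities, safety fails trivially: take a long Condorcet cycle and space the utilities exponentially. Cost utilities do not offer this freedom, since all supporters of a project value it equally, at exactly its price.

## 4 Elections Without a Safe Outcome

**Theorem 2.** *Let $0<\varepsilon<1/2$, let $\lambda\ge2$ be an integer, and let $n\ge(2\lambda)^{5/\varepsilon}$. There is an election with $n$ voters, $m<2^n$, and $D\le n$ that has no $(\varepsilon,\lambda)$-safe outcome. In this election, $c^*/b\le(2\lambda)^{5/\varepsilon}/n$.*

We start from the classical instability of majority voting over divisions of money [Ward, 1961]: one can expropriate the richest few and give everyone else slightly more. Our projects turn slightly more money into $\lambda$ times more utility, by letting a voter share a project with $\lambda$ times as many people. The prices grow just fast enough that few voters can reach the top of this ladder.

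*Proof.* Let $K=\lceil5/\varepsilon\rceil$. Then $n\ge(2\lambda)^{K-1}\ge K\lambda^{K-1}$. Define
$$f_j=\frac{j}{K-j}\quad(0\le j<K),\qquad s_j=\lambda^{j-1}\quad(1\le j<K).$$
For each $j\in\{1,\dots,K-1\}$ and each set of $s_j$ voters, create a project of *tier* $j$ that costs $s_jf_j$ and is approved by exactly these voters. Distinct projects have distinct nonempty sets of supporters, so $m<2^n$. Both $c^*=(K-1)\lambda^{K-2}$ and $D=(K-1)^2\lambda^{K-2}$ are at most $(2\lambda)^{K-1}$, which gives the remaining bounds.

Fix a feasible outcome $W$. Split the cost of each funded project equally among its supporters, so that a tier-$j$ project charges each of them $f_j$. Let $p_i$ be the total charge of voter $i$, and let her *rank* $j(i)$ be the largest $j$ with $f_j\le p_i$. Writing $h_j=1+f_j=K/(K-j)$, we have
$$\sum_{i\in V}h_{j(i)}\le n+\sum_{i\in V}p_i\le2n.\tag{1}$$

Set aside $d=\lceil4n/K\rceil$ voters of the highest ranks, and let $J$ be the lowest rank among them. The remaining voters form a set $U$ and have rank at most $J$. By (1), $h_J\le2n/d\le K/2$, so $J\le K-2$. We show that all of $U$ can be promoted by one rank.

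**Claim 3.** $\sum_{i\in U}f_{j(i)+1}\le n$.

*Proof.* If $J+1\le K/2$, each term is at most 1. Otherwise $d(J+1)\ge2n$. Put $y=K-J\ge2$. For $j\le J$ we have $h_{j+1}/h_j=(K-j)/(K-j-1)\le y/(y-1)$. The voters set aside contribute at least $dK/y$ to (1). Hence
$$\sum_{i\in U}h_{j(i)+1}\le\frac{y}{y-1}\Big(2n-\frac{dK}{y}\Big)=2n+\frac{2n-dK}{y-1}\le2n+\frac{d(J+1-K)}{y-1}=2n-d.$$
Subtracting $|U|=n-d$ proves the claim. ∎

For each $j\le J$, divide the voters of $U$ with rank $j$ into disjoint blocks of size $s_{j+1}$, leaving fewer than $s_{j+1}$ of them over. Let $W'$ contain the tier-$(j+1)$ project of each such block. By Claim 3, $W'$ is feasible. The number of voters outside the blocks is at most
$$d+\sum_{j=1}^{K-1}(s_j-1)\le\frac{4n}{K}+\lambda^{K-1}\le\frac{5n}{K}\le\varepsilon n.$$

Finally, consider a voter $i$ of rank $j$ who belongs to a block. Since $p_i<f_{j+1}$, every project in $W\cap A_i$ has tier at most $j$. If $j=0$, then $u_i(W)=0<u_i(W')$. Otherwise, each such project gives her at most $s_j$ times what it charges her, and so
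$$\lambda u_i(W)\le\lambda s_jp_i<s_{j+1}f_{j+1}=u_i(W').$$
Thus $W'$ overturns $W$. ∎

No runoff can end in a safe outcome of this election, since there is none. Letting $n$ grow makes $c^*/b$ arbitrarily small, so a cap on costs gives no such guarantee either.

## 5 Method of Equal Shares with Thinning

The challenger in Theorem 2 uses projects tailored to the voters whom $W$ serves. We now show that tailoring fails when there are few projects and the served voters are chosen at random. Random rounding was used for the approximate core by Munagala et al. [2022]. Our harmonic estimates are of the kind behind the logarithmic core approximation of Equal Shares [Peters and Skowron, 2020].

Fix $\delta=1/250$ and $\Lambda=\lceil\delta^{-3}\ln(6m)\rceil$. Call a project *large* if it costs more than $n/\Lambda$.

**Thinned Equal Shares.**

1. Compute the outcome $Z$ of Equal Shares with endowment 2, and put $z_i=u_i(Z)$.
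2. Suppose the large projects in $Z$ cost more than $n/5$ in total. If one of them costs more than $n/5$, return it alone. Otherwise, collect them one by one until their total cost exceeds $n/5$, and return this set.
3. If Step 2 does not apply, define the *load* of $c\in Z$ as $\ell(c)=\sum_{i\in V_c}\mathrm{cost}(c)/z_i$. Let $F$ consist of the large projects in $Z$, the projects in $Z$ with $\ell(c)>\mathrm{cost}(c)/\delta$, and all projects in $C$ that cost at most $\delta n/m$.
4. Form $R$ by keeping each project of $Z\setminus F$ independently with probability $1/4$. Repeat until conditions (a)–(c) below hold, and return $W=F\cup R$.

To state the conditions, for $x>0$ define
$$g_i(x)=\frac1{z_i}\Big(\frac{u_i(Z\cap F)}4+\sum_{c\in R\cap A_i}\min(\mathrm{cost}(c),x)\Big)$$
if $z_i>0$, and $g_i(x)=1/4$ if $z_i=0$. The *weight* of voter $i$ is $g_i=g_i(n)$. When $z_i>0$, it bounds from below the fraction of her utility that survives the thinning. For $a\notin Z\cup F$, let $S_a=\{i\in V_a:z_i\le\delta\,\mathrm{cost}(a)\}$. We require:

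- (a) $\mathrm{cost}(R)\le(1/2+\delta)n$;
- (b) $\sum_{i\in V}g_i\ge(1/4-\delta)n$;
- (c) $\sum_{i\in S_a}g_i(\mathrm{cost}(a)/\Lambda)\le|S_a|/4+\delta\,\mathrm{cost}(a)$ for every $a\notin Z\cup F$.

**Theorem 4.** *Thinned Equal Shares runs in expected polynomial time. Its outcome costs at most $\max(c^*,3b/4)$ and is $(1/10,\Lambda+1)$-safe.*

*Proof.* Suppose the rule stops in Step 2. The returned set costs more than $n/5$ and at most $\max(c^*,2n/5)$. Each voter paid at most 2, so more than $n/10$ voters approve a project in this set. Their utilities exceed $n/\Lambda$, and no feasible outcome gives anyone more than $n$. The outcome is therefore safe.

Now suppose the rule reaches Step 3. The loads sum to the number of voters with $z_i>0$, which is at most $n$. So the projects with $\ell(c)>\mathrm{cost}(c)/\delta$ cost at most $\delta n$ in total, and $\mathrm{cost}(F)\le(1/5+2\delta)n$. With (a), this gives $\mathrm{cost}(W)\le3n/4$.

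Reading $x/0$ as $\infty$, we have
$$0\le g_i\le1,\qquad g_iz_i\le u_i(W),\qquad\min(g_i,x/z_i)\le g_i(x).\tag{2}$$
For the last inequality, either no term of $g_i(x)$ is truncated and $g_i(x)=g_i$, or some term equals $x$. Also, Lemma 1 applied to $S_a$, if it is nonempty, gives
$$|S_a|\le\frac{1+\delta}2\,\mathrm{cost}(a).\tag{3}$$

**Claim 5.** *Each sample $R$ satisfies (a)–(c) with probability at least $1/2$.*

*Proof.* We have $\mathbb E\,\mathrm{cost}(R)\le n/2$, $\mathbb E\,g_i=1/4$, and $\mathbb E\,g_i(x)\le1/4$. Each left-hand side in (a)–(c) is a constant plus $\sum_{c\in R}w_c$, for some nonnegative coefficients $(w_c)_{c\in Z\setminus F}$. By the inequality of Hoeffding [1963], such a sum deviates from its mean by more than $\tau$ in a given direction with probability at most $\exp(-2\tau^2/\sum_cw_c^2)$. We use $\sum_cw_c^2\le\max_cw_c\cdot\sum_cw_c$ and the following bounds.

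| | $w_c$ | bound on $\max_c w_c$ | bound on $\sum_c w_c$ | $\tau$ |
|---|---|---|---|---|
| (a) | $\mathrm{cost}(c)$ | $n/\Lambda$ | $2n$ | $\delta n$ |
| (b) | $\ell(c)$ | $n/(\delta\Lambda)$ | $n$ | $\delta n$ |
| (c) | $\sum_{i\in S_a\cap V_c}\min(\mathrm{cost}(c),\mathrm{cost}(a)/\Lambda)/z_i$ | $\mathrm{cost}(a)/(\delta\Lambda)$ | $\mathrm{cost}(a)$ | $\delta\,\mathrm{cost}(a)$ |

The bounds on the maxima hold because each $c\in Z\setminus F$ has $\mathrm{cost}(c)\le n/\Lambda$ and $\sum_{i\in V_c}1/z_i\le1/\delta$. In the last row, $\sum_cw_c\le|S_a|\le\mathrm{cost}(a)$ by (3). Thus each inequality fails with probability at most $\exp(-\delta^3\Lambda)\le1/(6m)$. There are at most $m+2\le3m$ inequalities, and the union bound completes the proof. ∎

The conditions can be checked in polynomial time, so Claim 5 gives the running time. Next, we bound the weight that a single project can win over.

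**Claim 6.** *For every $a\notin Z\cup F$,*
$$\sum_{i\in V_a}\min\Big(g_i,\frac{\mathrm{cost}(a)}{\Lambda z_i}\Big)\le\Big(\frac18+3\delta\Big)\mathrm{cost}(a).$$

*Proof.* By (2), (c), and (3), the voters in $S_a$ contribute at most $(1/8+2\delta)\,\mathrm{cost}(a)$.

Order $V_a\setminus S_a$ by nondecreasing $z_i$, and let $z$ be the $r$-th value. Lemma 1, applied to the first $r$ voters, gives $z>2r-\mathrm{cost}(a)$. We also have $z>\delta\,\mathrm{cost}(a)$, so $2r+\mathrm{cost}(a)<3z/\delta$. Since $\mathrm{cost}(a)>\delta n/m$,
$$\sum_{i\in V_a\setminus S_a}\frac1{z_i}\le\frac3\delta\sum_{r=1}^n\frac1{2r+\mathrm{cost}(a)}\le\frac3{2\delta}\ln\Big(1+\frac{2m}\delta\Big)\le\frac6\delta\ln(6m)\le\delta\Lambda.$$
These voters therefore contribute at most $\delta\,\mathrm{cost}(a)$. ∎

Let $W'$ be feasible, let $X=W'\setminus(Z\cup F)$, and let $I$ be the set of voters with $u_i(W')>(\Lambda+1)u_i(W)$. Since $F\subseteq W$, we have $u_i(W')\le z_i+u_i(W)+u_i(X)$. By (2), each $i\in I$ then satisfies $\Lambda g_iz_i<z_i+u_i(X)$. It follows that
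$$g_i\le\frac1\Lambda+\sum_{a\in X\cap A_i}\min\Big(g_i,\frac{\mathrm{cost}(a)}{\Lambda z_i}\Big).$$
Indeed, this is immediate if some minimum equals $g_i$. That covers the case $z_i=0$, where $X\cap A_i$ must be nonempty. Otherwise it follows on dividing by $\Lambda z_i$.

Summing over $I$ and using Claim 6 with $\mathrm{cost}(X)\le n$, we get $\sum_{i\in I}g_i\le(1/8+4\delta)n$. By (b),
$$|V\setminus I|\ge\sum_{i\notin I}g_i\ge\Big(\frac18-5\delta\Big)n>\frac n{10}.$$
Hence $W'$ does not overturn $W$. ∎

### 5.1 The Size of the Unavoidable Paradox

The construction in Theorem 2 also needs many voters and widely spread costs. A ♠ indicates that the proof appears in Appendix A.

**Proposition 7 (♠).** *For $0<\varepsilon<1/2$, every election has an $\big(\varepsilon,(2n)^{\varepsilon/(1-2\varepsilon)}\big)$-safe outcome.*

**Proposition 8 (♠).** *Every election has an outcome that is $(1/10,60)$-safe for the utilities $|W\cap A_i|$, and $(1/10,60D)$-safe for cost utilities.*

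Together, our bounds determine the exponent up to a constant factor in each of the three parameters.

**Theorem 9.** *Let $0<\varepsilon\le1/10$. For an absolute constant $M$, every election has an $(\varepsilon,M\mu^{20\varepsilon})$-safe outcome, where $\mu=\min\{n,D,\log_2(m+1)\}$. Conversely, for every integer $N\ge4^{5/\varepsilon}$, some election in which all three parameters are at most $N$ has no $(\varepsilon,N^{\varepsilon/5}/3)$-safe outcome.*

*Proof.* The second statement is Theorem 2 with $n=N$ and $\lambda=\lfloor N^{\varepsilon/5}/2\rfloor\ge N^{\varepsilon/5}/3$.

If $\mu=n$, the first statement follows from Proposition 7. Otherwise, Theorem 4 or Proposition 8 gives a $(1/10,M\mu)$-safe outcome $W_0$. Let $k=\lfloor1/(10\varepsilon)\rfloor\ge1/(20\varepsilon)$ and $\lambda=(M\mu)^{1/k}\le M\mu^{20\varepsilon}$. If no outcome is $(\varepsilon,\lambda)$-safe, there are feasible $W_1,\dots,W_k$, each of which $(\varepsilon,\lambda)$-overturns its predecessor. At least $(1-k\varepsilon)n\ge9n/10$ voters gain more than a factor of $\lambda$ in every step. They have $u_i(W_k)>M\mu\,u_i(W_0)$, a contradiction. ∎

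### 5.2 Proportionality Guarantees of Safe Outcomes

Papasotiropoulos et al. [2024] prove that BOS satisfies EJR up to $\frac{n-|S|}{2|S|}c^*$ for a group $S$, and that its loss can be an arbitrarily large multiple of $c^*$. Logarithmic safety can be had with a loss of just $c^*$, which is below their bound whenever $|S|<n/3$.

**Theorem 10.** *Let $0<\gamma\le1$, and assume that $\gamma=1$ or $c^*\le3b/4$. In expected polynomial time, one can compute an outcome that satisfies EJR up to $\gamma c^*$ and is $(1/10,O(1/\gamma+\log m))$-safe.*

*Proof.* Let $W_0$ be an outcome of Thinned Equal Shares.

If $c^*>3n/4$, then $\gamma=1$ and $\mathrm{cost}(W_0)\le c^*$. Let $W$ be the union of $W_0$ and the outcome of Equal Shares with endowment $1-c^*/n$. It is feasible, and hence safe. If $S$ deserves $T$ and $a\in T\setminus W$, Lemma 1 gives a voter $i\in S$ with
$$u_i(W)>(1-c^*/n)|S|-\mathrm{cost}(a)\ge\mathrm{cost}(T)-c^*-\mathrm{cost}(a).$$

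Now let $c^*\le3n/4$. Put $t=\gamma c^*$, and let $Y$ be the outcome of Equal Shares with endowment 1. Every superset of the prefix $Y^t$ satisfies EJR up to $t$. For $|S|\ge t$ this follows from Lemma 1, and for smaller groups $\mathrm{cost}(T)-t$ is negative. If $\mathrm{cost}(Y^t)\le n/4$, return $Y^t\cup W_0$, which is feasible and hence safe.

Otherwise, return $Y$. Let $G$ be the set of voters who paid at least $1/16$ for $Y^t$. From $n/4<|G|+(n-|G|)/16$ we get $|G|>n/5$. Purchases in $Y^t$ have $\rho\le1/t$, so each $i\in G$ has $u_i(Y)\ge t/16$.

Fix $a\notin Y$ and order $G\cap V_a$ by nondecreasing utility. By Lemma 1, the $r$-th utility exceeds $r-c^*$, which is more than $(r+c^*)/3$ when $r>2c^*$. Since $mc^*\ge\mathrm{cost}(Y)>n/4$,
$$\sum_{i\in G\cap V_a}\frac1{u_i(Y)}\le2c^*\cdot\frac{16}t+\sum_{r=1}^n\frac3{r+c^*}\le\frac{32}\gamma+3\ln(1+4m)=:\kappa.$$
Hence $\sum_{i\in G}u_i(W'\setminus Y)/u_i(Y)\le\kappa n$ for every feasible $W'$. So at most $n/10$ voters in $G$ have $u_i(W')>(1+10\kappa)u_i(Y)$, and more than $n/10$ do not. Thus $Y$ is $(1/10,1+10\kappa)$-safe. ∎

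The dependence on $\gamma$ cannot be improved, as the case $q=10$ of the next result shows.

**Proposition 11 (♠).** *For all integers $q\ge3$ and $\lambda\ge1$, there are elections with arbitrarily small $c^*/b$ in which no outcome satisfying EJR up to $c^*/(4q^2\lambda)$ is $(1/q,\lambda)$-safe. One such election has $m=O(q^3\lambda)$ and $c^*=b/(q-1)$.*

## 6 Conclusion

Under cost utilities, no rule prevents the multiplicative Helenka Paradox with a constant factor, even if it gives up proportionality and all projects are small. Relaxing EJR still helps. At $\varepsilon=1/10$, a loss of one highest project cost allows a factor of $O(\log m)$, whereas neither Equal Shares nor BOS guarantees any finite factor.

The impossibility limits what can be proved, and it does not predict what cities will see. By Proposition 7, every election with at most $10^9$ voters has a $(0.03,2)$-safe outcome. The constants in Thinned Equal Shares are also far too large for practical use. We leave open the exact exponent, which for $n$ lies between $\varepsilon/5$ and $\varepsilon/(1-2\varepsilon)$, and whether the upper bound of Theorem 9 can be attained in polynomial time.

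## Appendix A. Remaining Proofs

*Proof of Proposition 7.* Let each voter collect approved projects of cost at most $1/2$, one by one, until they cost at least $1/2$ in total or none are left. Each collection costs at most 1, so their union $W_0$ is feasible.

Any outcome that voter $i$ strictly prefers to $W_0$ gives her more than $1/2$. Indeed, either $u_i(W_0)\ge1/2$, or every project in $A_i\setminus W_0$ costs more than $1/2$.

Let $\lambda=(2n)^{\varepsilon/(1-2\varepsilon)}$ and $k=\lceil1/\varepsilon\rceil-1$. Then $k\varepsilon<1$ and $k-1\ge(1-2\varepsilon)/\varepsilon$. If no outcome is $(\varepsilon,\lambda)$-safe, there are feasible $W_1,\dots,W_k$, each overturning its predecessor. Some voter $i$ gains more than a factor of $\lambda$ in all $k$ steps. She has $u_i(W_k)>\lambda^{k-1}/2\ge n$, which contradicts feasibility. ∎

*Proof of Proposition 8.* We use the score of Proportional Approval Voting (see Aziz et al. [2017]) with a cost penalty in place of the budget constraint. Skowron [2026] uses such a penalty with a different score.

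Write $\sigma_i(W)=|W\cap A_i|$ and $H(r)=\sum_{j=1}^r1/j$. Let $Z\subseteq C$ maximize $\sum_iH(\sigma_i(Z))-\mathrm{cost}(Z)/2$, and let $P=\{i:\sigma_i(Z)>0\}$. Adding or removing one project shows that
$$\sum_{i\in V_a}\frac1{\sigma_i(Z)+1}\le\frac{\mathrm{cost}(a)}2\quad(a\notin Z),\qquad\frac{\mathrm{cost}(c)}2\le\sum_{i\in V_c}\frac1{\sigma_i(Z)}\quad(c\in Z).\tag{4}$$
By the first inequality, a feasible outcome gives positive utility to at most $n/2$ voters outside $P$. If $|P|<2n/5$, more than $n/10$ voters therefore get nothing in any feasible outcome, and every feasible outcome is safe.

Assume $|P|\ge2n/5$. Summing the second inequality gives $\mathrm{cost}(Z)\le2n$. Partition $Z$ into singletons, and merge two parts whenever their union is feasible. At most three parts remain, since four would cost more than $2n$. So for some part $W$, the weights $g_i=\sigma_i(W)/\sigma_i(Z)\le1$ satisfy $\sum_{i\in P}g_i\ge2n/15$.

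For feasible $W'$, the first inequality in (4) yields
$$\sum_{i\in P}\frac{\sigma_i(W')}{\sigma_i(Z)}\le n+\sum_{a\in W'\setminus Z}\ \sum_{i\in P\cap V_a}\frac2{\sigma_i(Z)+1}\le2n.$$
Thus the voters in $P$ with $\sigma_i(W')>60\sigma_i(W)$ have total weight below $n/30$. The other voters in $P$ have total weight above $2n/15-n/30=n/10$, so there are more than $n/10$ of them. This proves the first statement. The second follows because $u_i(W')>60D\,u_i(W)$ implies $\sigma_i(W')>60\sigma_i(W)$. ∎

*Proof of Proposition 11.* Let $n$ be a multiple of $q\lambda$, and divide the voters into blocks of size $\lambda$. Each block has a project of cost $c^*=\lambda q/(q-1)$, approved by exactly its members. Each voter also has $2q^2$ projects of cost $1/(2q^2)$ that only she approves. Large $n$ makes $c^*/b$ arbitrarily small, and $n=q\lambda$ gives the last sentence of the statement.

Let $W$ be feasible and satisfy EJR up to $c^*/(4q^2\lambda)\le1/(2q^2)$. Let $x$ be the fraction of blocks whose project is in $W$. A single voter deserves the set of her private projects. So every voter in an unfunded block has private projects of total cost at least $1-1/q^2$ in $W$. Feasibility gives
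$$x\frac q{q-1}+(1-x)\Big(1-\frac1{q^2}\Big)\le1,$$
and hence $x\le(q-1)/q^2<1/q$.

Let $W'$ consist of the projects of exactly $(1-1/q)n/\lambda$ unfunded blocks. It costs $n$. Each of the $(1-1/q)n$ members of these blocks has $u_i(W)\le1$ and $u_i(W')=c^*>\lambda$. Thus $W'$ $(1/q,\lambda)$-overturns $W$. ∎
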